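\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\tr}{^\top}
\newcommand{\sgn}{\operatorname{sign}}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}
\title{Piecewise stationary versus time-varying feedback laws: small-time stabilization in dimension at least six}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a periodic switching between finitely many continuous stationary feedback laws can replace a general time-varying feedback law in local small-time stabilization. The answer is yes for every analytic control-affine system of dimension at least six. Both kinds of stabilizability are then equivalent to continuous reachability in small time, and four laws suffice. For analytic systems of dimension at least six, affine or not, two laws that do not depend on the switching times suffice if the linearization at the equilibrium has rank at least three and a nonzero input matrix. The answer is no in general: in every dimension at least four, a polynomial non-affine system is stabilizable in small time by continuous time-varying feedback laws, but not by piecewise stationary ones. The main tools are a collapse of the state space onto a curve, transversality, and an implicit Lyapunov function.
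\end{abstract}

\section{Introduction}

Many controllable systems cannot be stabilized by one continuous stationary feedback law \cite{Brockett}. Coron \cite{Coron95} proved that, under weak assumptions, they can be stabilized in small time by continuous time-varying laws. For the unicycle and the slider, d'Andr\'ea-Novel, Coron and Perruquetti \cite{ACP} showed that a much poorer dependence on time is enough: their controllers alternate between two stationary laws.

This paper studies what is lost, for a general system, by using only such piecewise stationary laws. For analytic control-affine systems of dimension $n\ge6$, nothing is lost, whatever the drift and whatever the reason for controllability (Theorem~\ref{thA}). Under a mild rank assumption on the linearization, and still for $n\ge6$, a single switch is enough and the system need not be affine (Theorem~\ref{thB}). For non-affine systems without this assumption, piecewise stationary laws are strictly weaker (Theorem~\ref{thC}). All the results are local, and the feedback laws are not explicit.

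Section~\ref{s:prop} recalls definitions and earlier work, and Section~\ref{s:main} states the results. Sections~\ref{s:gen} to~\ref{s:rib} develop the tools. The three theorems are proved in Sections~\ref{s:two} to~\ref{s:ex}, and two lemmas are proved in the appendix.

\section{Controllability and stabilizability properties}\label{s:prop}

We consider the control system
\begin{equation}\label{sys}
\dot x=f(x,u),
\end{equation}
where the state is $x\in\R^n$, the control is $u\in\R^m$, $f$ is smooth (that is, $C^\infty$) and $f(0,0)=0$. Our statements are local in $(x,u)$, so in the proofs we may modify $f$ far from $(0,0)$ to give it compact support. Closed-loop solutions need not be unique, and our assertions concern all of them.

Throughout, $t_j:=-2^{-j}$, and $\psi$ is a smooth nondecreasing function equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,+\infty)$. A function is \emph{flat} at a point if it vanishes there with all its derivatives.

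\subsection{Controllability properties}

The \emph{rank condition} is
\begin{equation}\label{R}
\mathrm{Lie}\{\partial_u^{a}f(\cdot,0):a\in\mathbb N^m\}(0)=\R^n .
\end{equation}
Since $f(0,0)=0$, it coincides with the strong rank condition used in \cite{Coron95}.

\begin{definition}[\cite{Coron95}]
The origin is \emph{continuously reachable in small time} if, for every $T>0$, there is a continuous map $y\mapsto u_y\in L^1((0,T);\R^m)$, defined near $0\in\R^n$, such that $u_y$ steers $y$ to $0$ in time $T$ and $\|u_y\|_{L^\infty}\to0$ as $y\to0$.
\end{definition}

This property follows from the classical sufficient conditions for small-time local controllability, such as Sussmann's \cite{Sussmann}; see \cite[Chapter 11]{Book}. If $f$ is analytic, it implies \eqref{R}, by Nagano's theorem \cite{Nagano}.

\subsection{Stabilizability properties}

Following \cite{ACP}, a feedback law $u(t,x)$ is \emph{time-piecewise continuous} if a locally finite set of times cuts $\R$ into open intervals $I$ such that $u$ extends continuously from $I\times\R^n$ to $\bar I\times\R^n$. It is \emph{piecewise stationary} if, in addition, it does not depend on $t$ on each $I$.

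\begin{definition}
System \eqref{sys} is \emph{locally stabilizable in small time} by a class of feedback laws if, for every $T>0$, the class contains a $T$-periodic law with $u(t,0)=0$ for which there is $\varepsilon>0$ such that, for every closed-loop solution and every $s\in\R$,
\begin{gather}
x(s)=0\ \Rightarrow\ x(t)=0\quad\forall t\ge s,\label{stay}\\
|x(s)|\le\varepsilon\ \Rightarrow\ x(s+T)=0.\label{reach}
\end{gather}
A stationary law $k$ is \emph{admissible} if it is continuous, $k(0)=0$, and \eqref{stay} holds for $\dot x=f(x,k(x))$.
\end{definition}

By Ascoli's theorem, \eqref{stay} implies that solutions starting close enough to $0$ remain as small as we wish on a given bounded time interval. We use this fact without further mention.

\begin{theorem}[Coron \cite{Coron95}; {\cite[Theorem 11.28]{Book}}]\label{thCoron}
If $n\ge4$, \eqref{R} holds and the origin is continuously reachable in small time, then \eqref{sys} is locally stabilizable in small time by continuous feedback laws $u(t,x)$.
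\end{theorem}

Coron's proof first brings the state near a curve and then sends that curve to the origin. The designs of \cite{ACP} follow this plan, and so do we. In \cite{Coron95}, however, the laws may depend on time in an arbitrary way. With stationary laws, trajectories may no longer cross, they may stop at any equilibrium they meet, and time is not available to enforce \eqref{stay}.

Other approaches use oscillating laws for special classes of systems \cite{Coron92,CR,GHZ}, or switches triggered by the state, through discontinuous or hybrid laws \cite{CLSS,AB,PT}. Here the switches do not depend on the state.

The next lemma puts continuous reachability in a form that tolerates perturbations.

\begin{lemma}\label{lemU}
The origin is continuously reachable in small time if and only if there are radii $r_j\downarrow0$ and smooth maps $U_j(y,t)$, $j\ge1$, such that:
\begin{itemize}
\item $|U_j|\le2^{-j}$, and $U_j$ vanishes for $y$ near $0$ and for $t$ outside a compact subset of $(t_j,t_{j+1})$;
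\item if $|y|\le r_j$, the control $U_j(y,\cdot)$ steers $x(t_j)=y$ to a point with $|x(t_{j+1})|<r_{j+1}$.
\end{itemize}
This holds whenever \eqref{sys} is locally stabilizable in small time by time-piecewise continuous laws.
\end{lemma}

\noindent\textbf{Proof.} Suppose that the $U_j$ exist. Starting from a small $y$ at time $t_j$, apply $U_i(x(t_i),\cdot)$ on $[t_i,t_{i+1}]$ for all $i\ge j$. The state reaches $0$ after the time $2^{-j}$. The control depends continuously on $y$ in $L^\infty$ and vanishes for $y=0$. This gives continuous reachability.

Conversely, take the controls $u_y$ for $T=t_{j+1}-t_j$, and choose $r_j\downarrow0$ with $|u_y|\le2^{-j}$ for $|y|\le r_j$. A partition of unity in $y$ approximates $y\mapsto u_y$, uniformly in $L^1$, by maps with the first property. A close approximation has the second one.

Finally, let $k(t,x)$ stabilize in time $T=t_{j+1}-t_j$. Choose $r_j\downarrow0$ so that $|k|<2^{-j}$ along all solutions with $|x(t_j)|\le r_j$, and truncate $k$ at the level $2^{-j}$. Approximate it by smooth laws with the same bound that vanish near $x=0$ and near $t_j,t_{j+1}$, the convergence being locally uniform away from finitely many times. Limits of solutions of the approximate systems are solutions for $k$, so their endpoints tend to $0$ uniformly. Let $U_j(y,\cdot)$ be the control produced from $y$ by a close approximation. \hfill$\Box$

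\section{Main results}\label{s:main}

Consider the following properties.
\begin{itemize}
\item[(a)] The origin is continuously reachable in small time.
\item[(b)] System \eqref{sys} is locally stabilizable in small time by continuous laws $u(t,x)$.
\item[(c)] It is locally stabilizable in small time by time-piecewise continuous laws.
\item[(d)] It is locally stabilizable in small time by piecewise stationary laws.
\end{itemize}

\begin{theorem}\label{thA}
Let $n\ge6$. Assume that $f$ is affine in $u$, and that $f$ is analytic or satisfies \eqref{R}. Then (a)--(d) are equivalent to each other and to the following property.
\begin{itemize}
\item[(e)] For every small enough $\tau>0$, there are four admissible stationary laws which, applied one after the other for a time $\tau$ each, steer a neighborhood of $0$ to $0$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thB}
Let $n\ge6$. Assume that $f$ is analytic or satisfies \eqref{R}, and that
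\begin{equation}\label{H}
\partial_uf(0,0)\ne0,\qquad \operatorname{rank}\big(\partial_xf(0,0)\ \ \partial_uf(0,0)\big)\ge3 .
\end{equation}
Then (a)--(d) are equivalent to each other and to the following property.
\begin{itemize}
\item[(f)] There are two admissible stationary laws $\alpha,\beta$ such that, for all $0<\tau\le\tau'$, some neighborhood of $0$ is steered to $0$ by applying $\alpha$ for any time in $[\tau,\tau']$ and then $\beta$ for the time $\tau$.
\end{itemize}
\end{theorem}

In (f), one pair of laws serves for all periods, and the switch need not be timed accurately.

\begin{theorem}\label{thC}
For every $n\ge4$, the single-input system
\begin{equation}\label{ex}
\dot x_j=u^{2j-1}\quad(1\le j\le n-1),\qquad \dot x_n=u^2(x_1^2-x_2^2)
\end{equation}
satisfies \eqref{R}, (a) and (b), but not (d).
\end{theorem}

\begin{corollary}
Let $f$ be analytic and satisfy (a).
\begin{itemize}
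\item[(i)] Property (f) holds if \eqref{sys} is a mechanical system $\ddot q=F(q,\dot q,u)$ with at least three degrees of freedom and $\partial_uF(0,0,0)\ne0$.
\item[(ii)] Without any further assumption, (f) holds for the dynamic extension $\dot x=f(x,u)$, $\dot z=v$, with $z\in\R^{\max(3,6-n)}$.
\end{itemize}
\end{corollary}

Indeed, in both cases the dimension is at least six and \eqref{H} holds. The number two cannot be lowered: the slider is covered by (i) and violates Brockett's condition \cite{ACP}.

Most implications in Theorems~\ref{thA} and~\ref{thB} are already available. Theorem~\ref{thCoron} gives (a)$\Rightarrow$(b). Both (b) and (d) imply (c), and Lemma~\ref{lemU} gives (c)$\Rightarrow$(a). Each of (e) and (f) implies (d): apply the laws cyclically, with $T/(8\tau)$ an integer, so that every time interval of length $T$ contains a full cycle. It remains to prove that (a) and \eqref{R} imply (e) and (f), respectively.

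\section{Generic trajectories and finite-time tracking}\label{s:gen}

Until the end of Section~\ref{s:aff}, we assume \eqref{R}, $n\ge2$ and $\partial_uf(0,0)\ne0$. For affine systems the last condition follows from \eqref{R}. After linear changes of variables, $\partial_{u_1}f(0,0)=e_1$, where $e_1$ denotes the first basis vector of $\R^n$ or $\R^m$. We write $x=(x_1,\hat x)$, $u=(u_1,\hat u)$, $f=(f_1,\hat f)$, and introduce the open convex sets
\[
\U(r):=\{u\in\R^m: L(r+|\hat u|)<u_1\},\qquad r\ge0 .
\]
If $L\ge1$ is large and $W$ is a small neighborhood of $(0,0)$, then $\partial_{u_1}f_1\ge1/2$ on $W$ and
\begin{equation}\label{cone}
|f(x,u)-u_1e_1|\le u_1/4\qquad\text{for }(x,u)\in W,\ u\in\U(|x|).
\end{equation}
All the trajectories constructed below are taken small enough to lie in $W$. We also set
\[
E_0:=\{(x,u)\in W:f=0\},\qquad E_1:=\{(x,u)\in W:f\wedge\partial_{u_1}f=0\}.
\]

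\subsection{Generic perturbations}

Let $O$ be an open subset of a Euclidean space and let $\omega>0$ be continuous on $O$. Choose $w_i\in C_c^\infty(O;\R^m)$, $i\ge1$, whose multiples are sequentially dense in $C^\infty_c(O;\R^m)$, scaled so that $|w_i|\le\omega$ and $\|w_i\|_{C^i}\le1$. For $\xi$ in the open unit ball of $\ell^1$, the function $w=\sum\xi_iw_i$ is smooth, flat outside $O$, and bounded by $\omega$. A property holds for a \emph{generic perturbation $w$ on $O$} if it holds for a residual set of $\xi$. The bound $\omega$ is always taken as small as the context requires.

Let $G(\xi,y)\in\R^k$ be smooth on an open set of pairs $(\xi,y)$, where $y$ ranges over a finite-dimensional manifold $Y$. We call $G$ \emph{free} at a point if $\partial_\xi G$ is onto there. The range of $\partial_\xi G$ is closed, so freeness may be checked with arbitrary variations $\delta w\in C_c^\infty(O;\R^m)$ and with limits of their effects. The Sard--Smale theorem \cite{Smale} gives the usual transversality principle.
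\begin{itemize}
\item[(T)] For generic $w$, $\partial_yG$ is onto at every zero of $G(\xi,\cdot)$ at which $G$ is free. Hence there is no such zero if $\dim Y<k$, and there are at most countably many if $\dim Y=k$.
\end{itemize}
The same holds if $\xi$ is restricted to a submanifold of finite codimension. Manifolds with corners are treated stratum by stratum.

A smooth trajectory $(x,u)$ is \emph{regular at $t$} if there is no nonzero solution of $\dot p=-p\,\partial_xf(x,u)$ for which $p\,\partial_uf(x,u)$ is flat at $t$. This is the rank condition of Silverman and Meadows \cite{SM}. On a compact interval, it persists under $C^\infty$-small perturbations.

Along a regular trajectory, the linearized system is controllable on every subinterval, by controls supported in that subinterval. Variations of the control therefore move the values of $(x,u)$ at finitely many distinct interior times in arbitrary directions. By the implicit function theorem, small errors on the state can be corrected exactly, with smooth dependence on parameters.

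The next lemma is a version of results of Coron \cite{Coron94} and Sontag \cite{Sontag}. It is proved in the appendix.

\begin{lemma}\label{lemG}
If $W$ is small enough, the following holds.
\begin{itemize}
\item[(i)] Consider a trajectory, or a smooth one-parameter family of trajectories, with prescribed state at one end and depending smoothly on a perturbation $w$ on $O$. Assume that every variation of the control in $C_c^\infty(O;\R^m)$ is produced, up to any given time, by a compactly supported variation of $w$. Then, for generic $w$, the trajectories are regular at all points of $O$.
\item[(ii)] Let $b_0$ be smooth on $O\subset\R^n$ and let $b=b_0+w$. For generic $w$, the solutions of $\dot x=f(x,b(x))$ are regular at all points $x\in O$ with $(x,b(x))\in W\setminus E_0$.
\end{itemize}
\end{lemma}

\subsection{Finite-time tracking}

The following lemma is also proved in the appendix.

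\begin{lemma}\label{lemC}
Let $dy/d\sigma=F(\sigma,y,v)$ be a smooth control system with $F(\sigma,0,0)=0$, whose linearization along $(y,v)=(0,0)$ is controllable on every subinterval of an open interval $J$. Let $\eta>0$. There are $[\sigma_0,\sigma_1]\subset J$, $\rho>0$ and a continuous law $\kappa(\sigma,y)$, supported in $[\sigma_0,\sigma_1]\times\{|y|\le\eta\}$, with $|\kappa|\le\eta$ and $\kappa(\sigma,0)=0$, such that in closed loop:
\begin{itemize}
\item a solution that vanishes at some $\sigma$ vanishes afterwards;
\item $|y(\sigma_0)|\le\rho$ implies $y(\sigma_1)=0$.
\end{itemize}
\end{lemma}

\section{Small-time collapse onto a curve}\label{s:col}

Our first law sweeps the state in the direction $e_1$, so that $x_1$ can serve as a clock. All the solutions that miss the origin merge with one trajectory, which needs an infinite time to leave the origin. Continuous reachability is not used in this section.

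\begin{proposition}\label{propA}
Let a countable family of submanifolds of $W$ be given. There are an admissible law $\alpha$ and a smooth trajectory $(\Gamma,c):(-\infty,0]\to W$ such that:
\begin{itemize}
\item[(i)] $\Gamma_1>0$, $\dot\Gamma_1>0$, $(\Gamma,c)\to(0,0)$ at $-\infty$, and $(\Gamma,c)$ is transverse to the given submanifolds;
\item[(ii)] for all $0<\tau\le\tau'$, every solution of $\dot x=f(x,\alpha(x))$ with $x(0)$ small enough lies in $\Gamma\cup\{0\}$ for $t\in[\tau,\tau']$.
\end{itemize}
\end{proposition}

\noindent\textbf{Proof.} Let $\tau_k:=1/k$ for integers $k\ge20L$. What matters is that $\tau_k\to0$ while $\sum\tau_k=+\infty$. We choose speeds $\ell_k\le1$ inductively, decreasing rapidly to $0$.

\emph{Step 1: one scale.} Given $\ell_k$, let $(\gamma_k,c_k)$ be the trajectory on $[0,2\tau_k]$ that starts from $0$, with $c_k$ a generic perturbation of $\ell_ke_1$ of size at most $\ell_k/(8L)$. Then $c_k\in\U(9\ell_k\tau_k)$, and $|\gamma_k|\le3\ell_k\tau_k$ by \eqref{cone}. On $(0,2\tau_k)$ the trajectory is regular and transverse to the submanifolds, by Lemma~\ref{lemG} and (T). Let $b_k\le\frac32\ell_k\tau_k$ be the first coordinate of $\gamma_k(\tau_k)$.

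On the arc $\tau_k/2<t<\tau_k$, use $\sigma=x_1$ as the independent variable, and set $y=\hat x-\hat\gamma_k$ and $v=u-c_k$ in the equation $d\hat x/d\sigma=\hat f/f_1$. If $(\delta x,\delta u)$ solves the linearization of \eqref{sys}, then
\[
\big(\delta\hat x-\hat f\,\delta x_1/f_1,\ \ \delta u-\dot c_k\,\delta x_1/f_1\big)
\]
solves the linearization of the new system. The latter is therefore controllable on every subinterval. Lemma~\ref{lemC} gives a law $\kappa_k$ and a radius $\rho_k$. We take $\eta$ so small that $c_k+\kappa_k\in\U(3\sigma)$ and $|\kappa_k|\le\ell_k/4$.

\emph{Step 2: gluing the scales.} Let $\ell_{k+1}$ be very small. We construct a trajectory on $[0,\tau_k]$ that starts from $\gamma_{k+1}(\tau_{k+1})$. Its control passes from $c_{k+1}(\tau_{k+1}+t)$ to $c_k(t)$ by a smooth convex interpolation, within the time $\ell_{k+1}\tau_{k+1}$. We add a generic perturbation on $(0,\tau_k/4)$, and then a correction supported in $(\tau_k/4,\tau_k/2)$ that brings the state exactly to $\gamma_k(\tau_k/2)$.

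The correction exists and is $C^\infty$-small if $\ell_{k+1}$ and the perturbation are small. The trajectory is then regular on all of $[0,\tau_k]$. Among the small perturbations on $(0,\tau_k/2)$ that keep the state at $\tau_k/2$ fixed, each value $(x(t),u(t))$ is still free. By (T), one more perturbation gives transversality.

Concatenating these pieces, with $k$ decreasing, gives $(\Gamma,c)$ satisfying (i). We have $c\in\U(3\Gamma_1)$. During an interpolation this follows by convexity, because $\Gamma_1\le3\ell_{k+1}\tau_{k+1}$ there.

We now regard $\Gamma$ and $c$ as functions of $\sigma=\Gamma_1$, and write $c^1$ for the first component of $c$. By \eqref{cone},
\begin{equation}\label{time}
\tfrac34\tau_k\le\int_{b_{k+1}}^{b_k}\frac{d\sigma}{c^1(\sigma)}\le\tfrac54\tau_k .
\end{equation}
We also require $\ell_{k+1}$ to be so small that $\sigma>3b_{k+1}$ on the support of $\kappa_k$ and that $C_*b_{k+1}\le\rho_k$. The constant $C_*$ appears in Step 4 and depends only on $f$.

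\emph{Step 3: the law.} Let $K_i:=\{|\hat x|\le i\,x_1\}$ for $i=1,2$. Let $\chi:\R^n\setminus\{0\}\to[0,1]$ be smooth, equal to $1$ on $K_1$ and supported in $K_2$. Near the origin, set $\alpha(0)=0$ and
\begin{equation}\label{alpha}
\alpha(x):=\chi(x)\Big(c(x_1)+\sum_k\kappa_k\big(x_1,\hat x-\hat\Gamma(x_1)\big)\Big)+(1-\chi(x))\,|x|^{1/2}e_1 .
\end{equation}
Extend $\alpha$ by a cutoff. It is continuous, and $\alpha(x)\in\U(|x|)$ for small $x\ne0$. By \eqref{cone}, small nonzero solutions satisfy
\[
\tfrac34\alpha_1\le\dot x_1\le\tfrac54\alpha_1,\qquad |d\hat x/dx_1|\le\tfrac13 .
\]
In particular they cannot leave $K_1$ or $K_2$.

A solution leaving the origin would lie in $K_1$, where $\alpha_1\le2c^1(x_1)$. By \eqref{time} and $\sum\tau_k=+\infty$, it would need an infinite time to do so. Hence $\alpha$ is admissible.

\emph{Step 4: the collapse.} Let $|x(0)|\le\delta$. Outside $K_2$ we have $\dot x_1\ge\frac34|x_1|^{1/2}$, and the bound on the slope shows that $x\in K_2$ by the time $x_1=\delta$. Within a time $O(\sqrt\delta)$, the solution therefore reaches either $0$ or a point of $K_2$ with $0<x_1\le\delta$.

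In the second case, define $k$ by $b_{k+2}<x_1\le b_{k+1}$ at that point. Then $k\to\infty$ uniformly as $\delta\to0$. When $x_1=3b_{k+1}$, the solution is in $K_1$, so $|\hat x-\hat\Gamma|\le4b_{k+1}$.

From there to the interval on which $\kappa_k$ acts, $\hat x$ and $\hat\Gamma$ solve the same equation $d\hat x/d\sigma=(\hat f/f_1)(\sigma,\hat x,c(\sigma))$. Its Lipschitz constant on $K_1$ is at most $C/c^1(\sigma)$. By Gronwall's lemma and \eqref{time}, $|\hat x-\hat\Gamma|\le C_*b_{k+1}\le\rho_k$ at the start of that interval. By Lemma~\ref{lemC}, the solution is on $\Gamma$ when $x_1=b_k$, and it then follows $\Gamma$.

On $K_2$ we have $\alpha_1\ge\min(c^1/2,x_1^{1/2})$. The total time needed is thus $O(\sqrt\delta+\sqrt{b_k}+\tau_k+\tau_{k+1})$, which tends to $0$ with $\delta$. This proves (ii). \hfill$\Box$

\section{From a family of trajectories to a stationary feedback law}\label{s:rib}

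To move a curve, we prescribe one trajectory from each of its points. Let $a<a^+<0$ be smooth functions, and let $D$ be one of the sets
\[
\{(s,t):s\ge s_0,\ a(s)\le t<0\},\qquad\{(s,t):s\ge s_0,\ a(s)\le t\le a^+(s)\}.
\]
We call $t=a(s)$ the initial edge and $t=a^+(s)$ the final edge. Only large $s$ matter, so we increase $s_0$ whenever this is convenient. The function $q(s,t):=s-1/t$ is proper on $D$, and $\partial_tq>0$.

\begin{definition}
A \emph{ribbon} is a smooth map $(X,u):D\to W$ such that $\partial_tX=f(X,u)$ and $(X,u)\to(0,0)$ as $q\to+\infty$. It is \emph{embedded} if $X$ is an injective immersion into $\R^n\setminus\{0\}$.
\end{definition}

\subsection{Generic ribbons}

Our ribbons are generated by rules of the form
\begin{equation}\label{rule}
X(s,a(s))=g(s),\qquad u(s,t)=v(s,t)+\sum_j\psi(j-s)\,U_j(X(s,t_j),t)+w(s,t).
\end{equation}
Here $g$, $v$ and $U_j$ are smooth, $U_j$ vanishes for $t$ outside a compact subset of $(t_j,t_{j+1})$, and $w$ is a perturbation on the interior of $D$. The sum is absent if $D$ has a final edge. Otherwise we assume $a(s)\le-2^{-s}$, and the role of the sum is to keep the perturbed trajectories convergent to $0$.

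Lemma~\ref{lemG}(i) applies to \eqref{rule}. Indeed, a compactly supported variation $\delta u$, with linear response $\delta X$, is produced up to the time $t_*<0$ by
\[
\delta w=\delta u-\sum_{t_j<t_*}\psi(j-s)\,\partial_yU_j\,\delta X(s,t_j).
\]

\begin{lemma}\label{lemE}
Let $n\ge5$. Assume that \eqref{rule} gives a ribbon whenever $|w|\le\omega$, that $g$ is injective and does not vanish, and that $g'(s)$ and $f(g(s),v(s,a(s)))$ are linearly independent. Then, for generic $w$ and on $\{s>s_0\}$, the map $X$ is injective, does not vanish, and is an immersion wherever $f(X,u)\ne0$.

If $D$ has a final edge and a smooth $v^+(s)$ is given, then, generically, $\frac d{ds}X(s,a^+(s))$ is nowhere a multiple of $f(X(s,a^+(s)),v^+(s))$.
\end{lemma}

\noindent\textbf{Proof.} This is Whitney's dimension count, as in \cite{Coron95}. Generically all the trajectories are regular in the interior of $D$. If $(s,t)$ is not on the initial edge, variations of $u$ supported near $\{s\}\times(t-\epsilon,t)$ then move $X(s,t)$ in any direction. By (T), $X\ne0$.

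Consider two distinct points of $D$ that are not both on the initial edge. One of their images can be moved freely while the other stays fixed; if the points have the same $s$, move the later one. Since $4<n$, (T) gives injectivity.

A variation $\delta u=(s-s_1)\delta v(s,t)$ leaves the trajectory $s=s_1$ unchanged. It changes $\partial_sX(s_1,t)$ by the linear response to $\delta v(s_1,\cdot)$. Hence $\partial_sX-\mu f(X,u)$ is free away from the initial edge. It depends on the three variables $(s,t,\mu)$, so generically it has no zero. On the initial edge, $X$ is an immersion by assumption. The same variations prove the last assertion. \hfill$\Box$

\subsection{Realization by an admissible law}

The control of an embedded ribbon extends to a continuous stationary law. The difficulty is \eqref{stay}. A solution might leave the origin by following infinitely many outgoing portions of the ribbon, passing from one to the next through the ambient space. The next proof excludes this. It is the only place where $n\ge6$ is needed.

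\begin{proposition}\label{propB}
Let $n\ge6$. For every embedded ribbon there is an admissible law $\beta$, smooth on $\R^n\setminus\{0\}$, such that $\beta\circ X=u$.
\end{proposition}

\noindent\textbf{Proof.} The surface $S:=X(D)$ is properly embedded in $\R^n\setminus\{0\}$. A partition of unity gives a map $\bar u$, smooth on $\R^n\setminus\{0\}$ and tending to $0$ at $0$, with $\bar u\circ X=u$.

\emph{Step 1: a background law.} Choose $q_k\to+\infty$ and cut $S$ into the compact pieces
\[
Z_k:=X(\{q_k\le q\le q_k+1\}),\qquad P_k:=X(\{q_{k-1}+1\le q\le q_k\}),\qquad k\ge1,
\]
with $q_0=-\infty$. If $q_k$ grows fast enough, there are disjoint shells $A_k=\{R_k\le|x|\le2R_k\}$, with $R_k\to0$, that meet none of the $Z_j$. Let $\zeta:\R^n\setminus\{0\}\to[0,1]$ be smooth, equal to $1$ on every $Z_k$ and to $0$ on every $A_k$. Set
\[
b:=\zeta\bar u+w,
\]
where $w$ is a generic perturbation on $\Omega:=\R^n\setminus(S\cup\{0\})$ with $|w(x)|\le|x|$.

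On $A_k$ we have $|f(x,b(x))|\le C|x|$. Each shell therefore takes a time at least $(\log2)/C$ to cross, and $b$ is admissible. Fix a closed ball $\mathcal B$ centered at $0$ on which $(x,b(x))\in W$ for all such $w$. By a \emph{$b$-arc} we mean a solution of $\dot x=f(x,b(x))$ contained in $\mathcal B$.

\emph{Step 2: for generic $w$, no $b$-arc goes from $P_j$ to $P_k$ with $j>k$.} Such an arc avoids $0$ and is not constant. After shortening it, we may assume that it is injective.

The arc cannot be contained in $S$. Otherwise $q\circ X^{-1}$ would go along it from a value at least $q_k+1$ to a value at most $q_k$. But on $Z_k$ we have $f(x,b(x))=\partial_tX$, so $q\circ X^{-1}$ increases there.

The arc thus has a subarc in $\Omega$, which is regular by Lemma~\ref{lemG}(ii). Variations of $w$ near this subarc provide arbitrary inputs to the linearized closed-loop system. That system is controllable, since controllability is invariant under feedback. So the endpoint of the arc is free.

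Let $\Phi_t$ be the flow of $b$, and apply (T) to $G=\Phi_t(X(p))-X(p')$, with $(p,p',t)\in D\times D\times(0,+\infty)$. There are five variables and $n\ge6$ equations. This proves the claim.

\emph{Step 3: the law.} The set $Q_k:=\{0\}\cup\bigcup_{j>k}P_j$ is compact, and no $b$-arc goes from it to $P_k$. By Ascoli's theorem, there is $0<\epsilon_k<\frac12\operatorname{dist}(P_k,Q_k)$ such that
\begin{equation}\label{noarc}
\text{no $b$-arc of duration at most $1$ goes from }\{\operatorname{dist}(\cdot,Q_k)\le\epsilon_k\}\text{ to }N_k:=\{\operatorname{dist}(\cdot,P_k)\le\epsilon_k\}.
\end{equation}
We take $\epsilon_k\downarrow0$, so the $N_k$ are disjoint. Let $\zeta_k$ be a smooth cutoff supported in $N_k$ and equal to $1$ on $P_k$, and set
\[
\beta:=b+\sum_k\zeta_k(\bar u-b).
\]
This law is continuous, vanishes at $0$, is smooth elsewhere, and equals $\bar u$ on $S$.

Suppose that a solution for $\beta$ leaves the origin. Restrict it to a time interval of length at most $1$ on which it does so and stays in $\mathcal B$. Since $b$ is admissible, the solution meets some $N_k$. Let $t''$ be the first time at which it is in $N_1\cup\dots\cup N_k$, say in $N_i$. Let $t'$ be the last earlier time at which it is in the compact set $\{0\}\cup\bigcup_{j>k}N_j$. On $[t',t'']$ the solution is a $b$-arc, and $\operatorname{dist}(x(t'),Q_i)\le\epsilon_i$. This contradicts \eqref{noarc}. \hfill$\Box$

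\section{Small-time stabilization by two laws}\label{s:two}

\noindent\textbf{Proof of Theorem~\ref{thB}.} Assume (a). By \eqref{H}, and after shrinking $W$, the set $E_0$ is contained in a submanifold of codimension three. The set $E_1$ is defined by $\hat f\,\partial_{u_1}f_1-f_1\,\partial_{u_1}\hat f=0$. The differential of this map at $(0,0)$ is $d\hat f(0,0)$, which has rank at least two. So $E_1$ is contained in a submanifold of codimension two.

Proposition~\ref{propA} therefore gives $\alpha$ and a trajectory $(\Gamma,c)$ that avoids $E_1$. For a sufficiently small smooth function $\epsilon>0$ on $\Gamma$, the control $c^*:=c+\epsilon e_1$ tends to $0$ with $\Gamma$ and satisfies
\[
f(\Gamma,c^*)\wedge\dot\Gamma=\epsilon\,(\partial_{u_1}f\wedge f)(\Gamma,c)+O(\epsilon^2)\ne0 .
\]

Let $g(s)$ be a smooth parametrization of $\Gamma$, with $g'\ne0$, that tends to $0$ as $s\to+\infty$. Write $c^*(s)$ for the corresponding control. We use the rule \eqref{rule} on $\{-2^{-s}\le t<0\}$, with the maps $U_j$ of Lemma~\ref{lemU} and
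\[
v(s,t):=\psi(2^{s+1}|t|)\,c^*(s).
\]
Thus $v=c^*$ on the initial edge, and $v=0$ for $t\ge-2^{-s-1}$.

Choose the parametrization so fast, and $\omega$ so small, that the following holds for $s+1<j\le s+3$: the point $X(s,t_j)$ has norm less than $r_j$ and lies in the neighborhood of $0$ on which $U_j$ vanishes. Take $\omega\le2^{-j}$ also so small on $[t_j,t_{j+1}]$ that $U_j+w$ still steers $\{|y|\le r_j\}$ into $\{|x|\le r_{j+1}\}$. Then $|X(s,t_j)|\le r_j$ for all $j\ge s+2$, and \eqref{rule} gives a ribbon whenever $|w|\le\omega$.

For generic $w$, the value $(X,u)(s,t)$ is free in the interior of $D$. Since $2<3$, (T) shows that it avoids $E_0$. By Lemma~\ref{lemE}, the ribbon is embedded. Let $\beta$ be given by Proposition~\ref{propB}. It is smooth away from $0$ and admissible, so the solution starting from $g(s)$ follows $X(s,\cdot)$, reaches $0$ after the time $2^{-s}$, and stays there.

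Now apply $\alpha$ for a time in $[\tau,\tau']$ to a small enough initial state. The result is either $0$ or a point $g(s)$ with $2^{-s}\le\tau$. This proves (f). \hfill$\Box$

\section{Small-time stabilization of control-affine systems}\label{s:aff}

Without \eqref{H}, two things can go wrong. The curve $\Gamma$ may contain points at which every velocity is tangent to it, and a generic ribbon may contain equilibria. Each difficulty costs one more switch.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thA}.} Assume (a), write $f=g_0+\sum u_ig_i$, and fix $0<\tau\le1/(4L)$.

\emph{Step 1: the sets $E_0$ and $E_1$.} The map $f\wedge g_1$ does not depend on $u_1$. It is flat at no point near $(0,0)$. Otherwise all the $g_i$ would be multiples of $g_1$ up to flat terms, and their Lie algebra would have rank one at that point, contrary to \eqref{R}.

At each point of $E_1$, some derivative $\varphi$ (of order possibly zero) of a component of $f\wedge g_1$ therefore vanishes with $d\varphi\ne0$. Hence $E_1$ is covered by countably many hypersurfaces $\{\varphi=0,\ d\varphi\ne0\}$. Since $\partial_{u_1}\varphi=0$ and $\partial_{u_1}f_1\ne0$, the set $E_0$ is covered by the submanifolds $\{\varphi=f_1=0,\ d\varphi\ne0\}$, which have codimension two.

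Apply Proposition~\ref{propA} to these hypersurfaces. We obtain the first law $\alpha$, and a trajectory $(\Gamma,c)$ that meets $E_1$ at most countably many times.

\emph{Step 2: the second law makes the curve transverse.} Let $\alpha^0$ be given by \eqref{alpha} without the $\kappa_k$. It is smooth away from $0$. Set
\[
\tilde\alpha:=\alpha^0+|x|e_1+w,\qquad c^*:=\tilde\alpha+|x|e_1,
\]
where $w$ is a generic perturbation on the complement of $\Gamma\cup\{0\}$. Near $0$, both maps take values in $\U(|x|)$, and $\tilde\alpha_1\le3c^1(x_1)$ on $K_1$. So $\tilde\alpha$ is admissible, by the argument used for $\alpha$.

Let $\Delta$ be the image of the part of $\Gamma$ near $0$ under the time-$\tau$ flow of $\tilde\alpha$. It is an injectively immersed curve that avoids $0$ and tends to $0$. We claim that, generically, $f(x,c^*(x))$ is nowhere tangent to $\Delta$.

On $\Gamma$, the velocity $f(x,\tilde\alpha)=\dot\Gamma+|x|g_1$ is tangent to $\Gamma$ only at the countably many points where $(\Gamma,c)\in E_1$. A solution starting on $\Gamma$ is injective, since $x_1$ increases, and it cannot stay on $\Gamma$. By Lemma~\ref{lemG}(ii) it has a regular arc off $\Gamma$, so its endpoint $x\in\Delta$ is free. There are two cases.

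Suppose that the solution starts at one of the tangency points. Generically $x\notin\Gamma$. Then $(x,\tilde\alpha(x))$ is free, so generically it is not in $E_1$. The tangent to $\Delta$ at $x$ is spanned by $f(x,\tilde\alpha)$, which is then independent of $f(x,c^*)=f(x,\tilde\alpha)+|x|g_1$.

At any other starting point, the transported tangent vector $z(t)$ of $\Gamma$ is never parallel to the velocity. We may thus take variations $\delta w$ that vanish on the solution and for which $d(\delta w)\,z(t)$ is arbitrary on the regular arc. They move $z(\tau)$ freely while fixing $x$ and $c^*(x)$. By (T), the equation $z(\tau)=\mu f(x,c^*(x))$, which has two unknowns, generically has no solution. This proves the claim.

\emph{Step 3: an arrival without equilibria.} For small $t<0$, let $\nu(t)$ be a generic perturbation of $|t|e_1$ of size at most $t^2$. Let $\Sigma$ be the trajectory with control $\nu$ and $\Sigma(0)=0$. It is regular, and $\Sigma=O(t^2)$, so $f(\Sigma,\nu)\ne0$ by \eqref{cone}.

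For large $j$, regularity gives smooth corrections $U_j(y,t)$, supported in $(t_j,t_{j+1})$ and zero for $y=\Sigma(t_j)$, such that $\nu+U_j(y,\cdot)$ steers every $y$ in a closed ball around $\Sigma(t_j)$ to $\Sigma(t_{j+1})$. We take these balls so small that the corrected trajectories avoid $E_0$ and stay within $2^{-j}$ of $(\Sigma,\nu)$.

Set $\theta(s):=-2^{-s}$. If $X(s,\theta(s))$ is close enough to $\Sigma(\theta(s))$ and $\omega$ is small, the rule \eqref{rule} with $v=\nu$ gives a ribbon on $\{\theta(s)\le t<0\}$ that avoids $E_0$. The tolerance is a positive continuous function of $s$, and all the perturbations below are chosen to respect it.

\emph{Step 4: joining $0$ to $\Sigma$.} Let $d:=\tau/4$. For large $\lambda$, consider the trajectories on $[0,d]$ that start from $0$ with control $e^{-\lambda}e_1+w(\lambda,t)$, where $w$ is generic and $|w|\le e^{-\lambda}$. Their endpoints $p(\lambda)$ tend to $0$. By regularity there is a continuous $\varrho(\lambda)>0$ with the following property. Every point within $\varrho(\lambda)$ of $p(\lambda)$ is reached by adding a correction that is supported in $(0,d)$, is bounded by $e^{-\lambda}$, and depends smoothly on $\lambda$ and on the point.

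Let $C_0$ be a Lipschitz constant for all backward open-loop flows over the time $d$. By (a) and a partition of unity in $\lambda$, there is a smooth family of controls, supported in $(d,2d)$ and tending to $0$ as $\lambda\to+\infty$, that steers $p(\lambda)$ to within $\varrho(\lambda)/(2C_0)$ of $0$.

Translate $[0,2d]$ to $[\theta(s)-2d,\theta(s)]$, and add $(1-\psi(t/\theta(s)))\nu(t)$ to the control. Let $\lambda=\lambda(s)$ tend to infinity slowly enough. The backward solution from $\Sigma(\theta(s))$ is then within $\varrho(\lambda)$ of $p(\lambda)$ at the time $\theta(s)-d$, and we correct the first half so as to meet it. We obtain a ribbon on
\[
D_0:=\{\theta(s)-2d\le t\le\theta(s)\}.
\]
On the initial edge, $X=0$ and $u-e^{-\lambda}e_1$ is flat. On the final edge, the ribbon joins $(\Sigma,\nu)$ smoothly. On both edges $f\ne0$.

\emph{Step 5: removing the equilibria by one jump.} Add a generic perturbation on the interior of $D_0$, and let $\Xi\subset D_0$ be the closed set where $f(X,u)=0$. It does not meet these two edges. Step 1 and (T) give three properties.
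\begin{itemize}
\item $\Xi$ is countable, since $\varphi=f_1=0$ are two free equations in $(s,t)$.
\item $\partial_t[f_1(X,u)]\ne0$ on $\Xi$. The vanishing of this derivative is a third equation, which is made free by varying $\partial_tu_1$.
\item Distinct points of $\Xi$ have distinct $s$, since the contrary gives four free equations in $(s,t,t')$.
\end{itemize}

Each point of $\Xi$ thus lies in a small rectangle $I\times J$ on which $\partial_t[f_1]$ has a constant sign and $\{f_1=0\}$ is a graph $t=h(s)$. We may assume that this graph contains all the points of $\Xi$ with $s\in\bar I$. The projection of $\Xi$ on the $s$-axis is closed and countable. After subdividing and shrinking the intervals $I$, we can therefore cover it by a locally finite family of such open intervals with disjoint closures. Extend $h$ to a smooth function with $\theta-2d<h<\theta$.

For each $I$, let $\chi\ge0$ be smooth, supported in $I$, and positive at the points of the projection of $\Xi$ that lie in $I$. Add to $u_1$ the term
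\[
\pm\epsilon\,\chi(s)\,\sgn(t-h(s))\,\big(1-\psi(|t-h(s)|/\ell)\big),
\]
where $\pm$ is the sign of $\partial_t[f_1]$ and $\epsilon,\ell>0$ are small. The state changes by at most $C\epsilon\chi(s)\ell$. For $|t-h(s)|\le\ell$, including the one-sided limits at $t=h(s)$, the new trajectory satisfies
\[
\pm\sgn(t-h(s))\,f_1\ \ge\ \epsilon\chi(s)\big(\tfrac12-C\ell\big).
\]
Fix $\ell$ so that the last factor is positive. On the compact set where $s\in\bar I$ and $|t-h(s)|\ge\ell$, we had $f\ne0$, and this persists for small $\epsilon$. Trajectories with $\chi(s)=0$ are unchanged and had no equilibrium.

The control is now smooth on each side of $t=h(s)$, and $f(X,u)\ne0$ on both closed sides.

\emph{Step 6: making the jumps simultaneous.} We extend each trajectory backwards to the time $a(s):=h(s)-\tau$, and let it start from a point $g(s)$ of $\Delta$. Choose a small smooth function $\epsilon(s)>0$, and then a parametrization $g$ of $\Delta$, with $g'\ne0$, so fast that
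\[
|g(s)|+|c^*(g(s))|\le\epsilon(s)/(8L).
\]

On $[a(s),\theta(s)-2d]$, the control first passes from $c^*(g(s))$ to $\epsilon(s)e_1$ by convex interpolation. This is done so quickly that $u\in\U(|X|)$ and $|X|\le\epsilon(s)/(4L)$. The control then stays equal to $\epsilon(s)e_1$. During the last $\epsilon(s)$ units of time, it increases smoothly to $e^{-\lambda}e_1$.

In the last two stages $u_1$ is nondecreasing, so \eqref{cone} gives
\[
|X|\le\frac{\epsilon(s)}{4L}+\frac54\tau u_1<\frac{u_1}{L}.
\]
Hence $u\in\U(|X|)$ and $f\ne0$ throughout. The state at the time $\theta(s)-2d$ is now $O(\epsilon(s))$ instead of $0$. For small $\epsilon(s)$, this preserves the conclusions of Steps 3 and 5.

\emph{Step 7: the last two laws.} We now have ribbons that avoid $E_0$ on
\[
D^-:=\{h(s)-\tau\le t\le h(s)\}\qquad\text{and}\qquad D^+:=\{h(s)\le t<0\}.
\]
By Step 2, Lemma~\ref{lemE} applies on $D^-$. We use it with $v^+(s)$ equal to the control just after the jump. After a small perturbation, the first ribbon is embedded and its final edge satisfies the assumptions of Lemma~\ref{lemE} as the initial curve of the second. A second perturbation embeds the second ribbon. Proposition~\ref{propB} gives admissible laws $\beta^-$ and $\beta^+$ that realize them.

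Apply $\alpha,\tilde\alpha,\beta^-,\beta^+$ for a time $\tau$ each to a small initial state. Unless it has already reached $0$, the state is on $\Gamma$ at time $\tau$, at a point $g(s)$ with $s$ large at time $2\tau$, and at $X(s,h(s))$ at time $3\tau$. It then reaches $0$ after the further time $|h(s)|\le2d+2^{-s}\le\tau$. This proves (e). \hfill$\Box$

\section{A system for which no finite number of switches is enough}\label{s:ex}

In \eqref{ex}, a small control can decrease $x_n$ only by changing sign many times. This is in the spirit of Kawski's example \cite{Kawski}. Under a stationary law, however, a solution may stop as soon as the control vanishes.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thC}.} The derivatives of $f$ in $u$ at $u=0$ give $e_1,\dots,e_{n-1}$ and $(x_1^2-x_2^2)e_n$. Bracketing the last field twice with $e_1$ gives $2e_n$, so \eqref{R} holds.

\emph{Continuous reachability.} Given a small $y\ne0$, set $\epsilon=|y|^{1/(4n)}$ and solve the Vandermonde system
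\[
\sum_{i=1}^{n-1}d_i\,(i\epsilon)^{2j-1}=-y_j,\qquad1\le j\le n-1 .
\]
Then $d_i=O(|y|^{1/2})$. Apply successively the controls $\sgn(d_i)\,i\epsilon$ for the times $|d_i|$. The state becomes $(0,\dots,0,z)$, where $z$ is continuous in $y$ and tends to $0$ with $y$.

Let $h$ be smooth and $1$-periodic, with $\int_0^1h=0$ and $\int_0^1h^3\ne0$. Set $v_\mu(t)=h(t/\mu)$ on $[0,1]$ and $v_\mu(t)=-v_\mu(2-t)$ on $(1,2]$. The control $\epsilon v_\mu(t/\vartheta)$, applied on $[0,2\vartheta]$, returns $x_1,\dots,x_{n-1}$ to $0$. It changes $x_n$ by $\vartheta^3\big(\epsilon^4P(\mu)-\epsilon^8Q(\mu)\big)$, where
\[
P(\mu)=\int_0^2v_\mu^2\Big(\int_0^tv_\mu\Big)^2dt,\qquad Q(\mu)=\int_0^2v_\mu^2\Big(\int_0^tv_\mu^3\Big)^2dt .
\]
We have $P(1)>0$. As $\mu\to0$, $P(\mu)=O(\mu^2)$ and $Q(\mu)$ tends to a positive limit.

Now take $\epsilon=|z|^{1/9}$, with $\mu=1$ if $z<0$ and $\mu=\epsilon^3$ if $z>0$. There is a unique $\vartheta$ for which the change of $x_n$ equals $-z$. It is continuous in $z$ and tends to $0$ with $z$. The whole control, extended by zero, depends continuously on $y$ in $L^1$, and its size and duration tend to $0$ with $y$. This proves (a), and Theorem~\ref{thCoron} gives (b).

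\emph{Failure of (d).} Suppose that a piecewise stationary law with $u(t,0)=0$ satisfies \eqref{stay} and \eqref{reach} for some $T$. Let $N$ be the number of its time intervals that meet $[0,T]$, and start from $(0,\dots,0,z)$ with $z>0$.

On each interval, follow any solution until the feedback first vanishes, and then stay at that point until the end of the interval. Since $f(x,0)=0$ for all $x$, this defines a closed-loop solution. Its control does not change sign on any of the $N$ intervals. If $z$ is small enough, then $|u|\le\eta:=(2N)^{-1/2}$ on $[0,T]$.

Let $\sigma(t):=\int_0^tu^2$ and $M:=\sigma(T)$. Then $|x_2|\le\eta\sigma$, so $\int_0^Tu^2x_2^2\,dt\le\eta^2M^3/3$.

Let $M_i$ be the increment of $\sigma$ on the $i$th interval. There, $x_1$ is a monotone function of $\sigma$ with $|dx_1/d\sigma|\ge1/\eta$, so $\int x_1^2\,d\sigma\ge M_i^3/(12\eta^2)$. Since $\sum M_i^3\ge M^3/N^2$, we get
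\[
x_n(T)\ \ge\ z+M^3\Big(\frac1{12N^2\eta^2}-\frac{\eta^2}3\Big)=z>0 .
\]
This contradicts \eqref{reach}. \hfill$\Box$

\section*{Conclusion}

For analytic control-affine systems of dimension at least six, the piecewise stationary laws used in \cite{ACP} achieve local small-time stabilization exactly when continuous time-varying laws do. Four laws always suffice, and two suffice under \eqref{H}, even for non-affine systems. The equivalence fails for general non-affine systems.

We have not decided whether Theorems~\ref{thA} and~\ref{thB} hold for $n\le5$, nor whether the number four in Theorem~\ref{thA} can be lowered.

\appendix[Proofs of two lemmas]

\noindent\textbf{Proof of Lemma~\ref{lemG}.} Let $\mathcal G$ be the smallest set of $u$-dependent vector fields that contains the $\partial_{u_i}f$ and is stable under the $\partial_{u_i}$ and under $[f,\cdot]$. It is countable. The commutator of $\partial_{u_i}$ with $[F,\cdot]$ is $[\partial_{u_i}F,\cdot]$, so the span of $\mathcal G$ is stable under brackets with every $\partial_u^af$. By \eqref{R} and $f(0,0)=0$, the set $\mathcal G$ spans $\R^n$ at $(0,0)$, and hence on $W$ if $W$ is small.

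Suppose that a trajectory is not regular at some time, which we take to be $0$, and let $p$ be a corresponding adjoint solution. Call $g\in\mathcal G$ flat if $t\mapsto p\,g(x,u)$ is flat at $0$. The $\partial_{u_i}f$ are flat, and
\[
\frac d{dt}(p\,g)=p\,[f,g]+\sum_i\dot u_i\;p\,\partial_{u_i}g .
\]
If the $u$-derivatives of every flat $g$ were flat, all of $\mathcal G$ would be flat, and so $p(0)=0$. Hence there are a flat $g$ and an index $i$ such that $\phi(t):=p\,\partial_{u_i}g$ has a first nonzero Taylor coefficient $\phi_l$, of some order $l\ge0$.

Vary $u_i$ by $t^k$, keeping $x(0)$ and $p(0)$ fixed. The variation of $p\,g$ is
\[
\phi(t)t^k+\int_0^tK(t,r)r^k\,dr ,
\]
where $K$ is smooth and independent of $k$. It is $O(t^k)$, and its Taylor coefficient of order $k+l$ is $\phi_l+O(1/k)$. For large $k$, its order of vanishing $o(k)$ therefore lies in $[k,k+l]$.

Choose $2n+3$ large values of $k$, spaced by more than $l$. Let $\Theta$ be the vector of the derivatives of $p\,g$ of the orders $o(k)$, viewed as a function of $x$, $p$ and a finite jet of $u$. Then $\Theta=0$ at our point. Its Jacobian with respect to the chosen variables $u_i^{(k)}$ is triangular and invertible there. Only countably many maps $\Theta$ arise in this way.

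In case (i), evaluate $\Theta$ along the family, as a function of $t$, $p$ and the parameter. Variations of $u$ by polynomials times narrow cutoffs change its jet arbitrarily, while their effect on $x$ tends to $0$. So $\Theta$ is free at the point above.

In case (ii), evaluate $\Theta$ as a function of $(x,p)$, using the jet of $t\mapsto b(x(t))$. Take a linear form $\Lambda$ with $\Lambda(f(x,b(x)))=1$. A variation equal to $y\mapsto\Lambda(y-x)^ke_i$ near $x$ changes the $k$th derivative of the control by $k!\,e_i$ and fixes the lower ones. Again $\Theta$ is free.

In both cases there are fewer than $2n+3$ variables, and (T) concludes the proof. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Lemma~\ref{lemC}.} We use an implicit Lyapunov function, as in \cite{Korobov,PEP}, built from an exponentially weighted Gramian, as in \cite{Komornik}.

After a $\sigma$-dependent linear change of $y$, we have $F=B(\sigma)v+O(|y|^2+|v|^2)$. Near a point where the span of the columns of all the derivatives $B^{(j)}(\sigma)$ has maximal dimension, this span is a smooth bundle stable under differentiation, so it is constant. By controllability it is the whole space.

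By Taylor's formula, there are then $\sigma_0<\sigma_1<\sigma_2$ in $J$ and $N\ge1$ such that $\int_\sigma^{\sigma+h}BB\tr\ge C^{-1}h^N$ for $\sigma\in[\sigma_0,\sigma_1]$ and small $h$. Set
\[
Q(\sigma,\lambda):=\int_\sigma^{\sigma_2}e^{-\lambda(r-\sigma)}B(r)B(r)\tr dr .
\]
For $\sigma\in[\sigma_0,\sigma_1]$ and large $\lambda$,
\[
C^{-1}\lambda^{-N}\le Q\le C,\qquad \partial_\sigma Q=\lambda Q-BB\tr,\qquad 0\le-\partial_\lambda Q\le2\lambda^{-1/2}Q .
\]
For the last inequality, split the integral at $r-\sigma=\lambda^{-1/2}$; the tail is $O(e^{-\sqrt\lambda})$.

For small $y\ne0$, the equation
\[
V:=y\tr Q(\sigma,\lambda)^{-1}y=\lambda^{-3N}
\]
has a unique large solution $\lambda(\sigma,y)$. It is smooth, and it tends to $+\infty$ exactly when $y\to0$. Set $k:=-B\tr Q^{-1}y$ and $k(\sigma,0):=0$. The quantities $|y|$, $|Q^{-1}y|$ and $|k|$ are $O(\lambda^{-N})$, so $k$ is continuous.

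With $v=k$ and $\lambda$ frozen, the derivative of $V$ along a solution is
\[
-\lambda V-|k|^2+O(\lambda^{-3N})\le-\lambda V/2 .
\]
Since $0\le\partial_\lambda V\le2\lambda^{-1/2}V$, differentiating $V=\lambda^{-3N}$ gives $d\lambda/d\sigma\ge\lambda^{3/2}/6$ for large $\lambda$. Under $k$, no solution can therefore leave $0$. Small solutions reach $0$ within a length $12\lambda^{-1/2}$, which tends to $0$ with the initial state.

Finally, for small $\eta'>0$, set
\[
\kappa:=\psi\Big(\frac{(\sigma-\sigma_0)(\sigma_1-\sigma)}{|y|^2}\Big)\Big(1-\psi\Big(\frac{|y|}{\eta'}\Big)\Big)\,k ,
\]
extended by zero. This law is continuous and has the required size and support. Closed-loop solutions satisfy $|dy/d\sigma|\le C$.

Suppose that $y(\sigma_*)=0$. If $\sigma_*\in[\sigma_0,\sigma_1)$, then $|y|\le C(\sigma-\sigma_*)$, so $\kappa=k$ just after $\sigma_*$. Otherwise $\kappa=0$ just after $\sigma_*$. In both cases $y$ stays at $0$.

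Suppose that $|y(\sigma_0)|\le\rho$. Then $|y|\le(C+1)(\sigma-\sigma_0)$ for $\sigma\ge\sigma_0+\rho$. Hence $\kappa=k$ on $[\sigma_0+\rho,\sigma_0+h_0]$, where $h_0>0$ does not depend on $\rho$. For small $\rho$, the solution reaches $0$ in this interval. \hfill$\Box$

\begin{thebibliography}{99}
\bibitem{AB} F. Ancona and A. Bressan. Patchy vector fields and asymptotic stabilization. \emph{ESAIM Control Optim. Calc. Var.}, 4, 1999.
\bibitem{ACP} B. d'Andr\'ea-Novel, J.-M. Coron and W. Perruquetti. Small-time stabilization of nonholonomic or underactuated mechanical systems: the unicycle and the slider examples. arXiv:1905.11132, 2019.
\bibitem{Brockett} R. W. Brockett. Asymptotic stability and feedback stabilization. In \emph{Differential Geometric Control Theory}, Progr. Math. 27, Birkh\"auser, 1983.
\bibitem{CLSS} F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag and A. I. Subbotin. Asymptotic controllability implies feedback stabilization. \emph{IEEE Trans. Automat. Control}, 42, 1997.
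\bibitem{Coron92} J.-M. Coron. Global asymptotic stabilization for controllable systems without drift. \emph{Math. Control Signals Systems}, 5, 1992.
\bibitem{Coron94} J.-M. Coron. Linearized control systems and applications to smooth stabilization. \emph{SIAM J. Control Optim.}, 32, 1994.
\bibitem{Coron95} J.-M. Coron. On the stabilization in finite time of locally controllable systems by means of continuous time-varying feedback law. \emph{SIAM J. Control Optim.}, 33, 1995.
\bibitem{Book} J.-M. Coron. \emph{Control and Nonlinearity}. American Mathematical Society, 2007.
\bibitem{CR} J.-M. Coron and I. Rivas. Quadratic approximation and time-varying feedback laws. \emph{SIAM J. Control Optim.}, 55, 2017.
\bibitem{GHZ} V. Grushkovskaya, M. Hrani\v{c}kov\'a and A. Zuyev. Hyperexponential stabilization of nonholonomic systems by oscillating controls. arXiv:2611.15324, 2026.
\bibitem{Kawski} M. Kawski. Control variations with an increasing number of switchings. \emph{Bull. Amer. Math. Soc.}, 18, 1988.
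\bibitem{Komornik} V. Komornik. Rapid boundary stabilization of linear distributed systems. \emph{SIAM J. Control Optim.}, 35, 1997.
\bibitem{Korobov} V. I. Korobov. A general approach to the solution of the bounded control synthesis problem in a controllability problem. \emph{Mat. Sb.}, 109, 1979.
\bibitem{Nagano} T. Nagano. Linear differential systems with singularities and an application to transitive Lie algebras. \emph{J. Math. Soc. Japan}, 18, 1966.
\bibitem{PEP} A. Polyakov, D. Efimov and W. Perruquetti. Finite-time and fixed-time stabilization: implicit Lyapunov function approach. \emph{Automatica}, 51, 2015.
\bibitem{PT} C. Prieur and E. Tr\'elat. Quasi-optimal robust stabilization of control systems. \emph{SIAM J. Control Optim.}, 45, 2006.
\bibitem{SM} L. M. Silverman and H. E. Meadows. Controllability and observability in time-variable linear systems. \emph{SIAM J. Control}, 5, 1967.
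\bibitem{Smale} S. Smale. An infinite dimensional version of Sard's theorem. \emph{Amer. J. Math.}, 87, 1965.
\bibitem{Sontag} E. D. Sontag. Universal nonsingular controls. \emph{Systems Control Lett.}, 19, 1992.
\bibitem{Sussmann} H. J. Sussmann. A general theorem on local controllability. \emph{SIAM J. Control Optim.}, 25, 1987.
\end{thebibliography}
\end{document}
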